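# Near-Optimal Time Compression for Energy-Efficient Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping model a node pays only for the rounds in which it is awake, so an algorithm may wait arbitrarily long at no cost. Dufoulon, Pandurangan and Robinson recently showed that waiting cannot circumvent their cut-based energy lower bounds. We ask how much waiting can be useful for any problem at all.

Consider a problem in the SLEEPING-CONGEST model whose inputs have polynomial length. We prove that if it can be solved with worst-case energy $E\le\mathrm{poly}(n)$, in *any* number of rounds, then a randomized algorithm solves it with energy $\tilde O(E)$ and, with high probability, in $\tilde O(nE)$ rounds. The error probability grows by at most $1/n$, and the expected node-averaged energy by at most a polylogarithmic factor. The proof is a black-box simulation.

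The round bound is optimal up to polylogarithmic factors. Randomization is also necessary: for deterministic algorithms, exponential time can reduce the energy from $\Omega(n/\log n)$ to $2$. As a by-product, exact minimum cut with polynomially bounded weights has a randomized algorithm with polylogarithmic energy.

## 1 Introduction

Battery-powered networks spend much of their energy on keeping nodes awake. In the *sleeping model* [6], each node chooses the rounds in which it is awake, and messages sent to a sleeping node are lost. The *energy complexity* of an algorithm counts awake rounds only, either for the worst node or on average over all nodes.

Since sleeping is free, low-energy algorithms tend to pay in time. A minimum spanning tree can be computed with $O(\log n)$ energy, but the product of energy and rounds must be $\tilde\Omega(n)$ [3]. For breadth-first search and shortest paths, combining polylogarithmic energy with near-optimal time took a sequence of papers [5, 8, 12]. The model permits far more extreme trades. An algorithm may run for exponentially many rounds and encode long strings in its round numbers. Such *time encoding* is known to save communication [14, 20, 21].

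Dufoulon, Pandurangan and Robinson [9] proved polynomial energy lower bounds for triangle listing, diameter, minimum vertex cover and other problems. Their main technical step shows that time encoding cannot move much information across a fixed cut. Behind it lies a question about the model itself:

> Can additional time ever save a substantial amount of energy, and how many rounds are always enough?

An argument about one cut does not answer this. Besides carrying information, the clock puts the wake-ups of the entire network in order, and it does so for free. A faster algorithm has to reproduce that order while almost every node is asleep.

### 1.1 Our Contributions

An execution with energy $E$ has at most $nE$ rounds in which some node is awake. We show that essentially this many rounds suffice.

> **Theorems 4 and 5 (informal; see Section 3): Time Compression.** Suppose that a problem with polynomial-length inputs has an algorithm with worst-case energy $E\le\mathrm{poly}(n)$ and arbitrary round complexity. Then it has a randomized algorithm with worst-case energy $\tilde O(E)$ that finishes in $\tilde O(nE)$ rounds with high probability. The expected node-averaged energy is also preserved up to a polylogarithmic factor.

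In particular, every such problem with polylogarithmic energy complexity can be solved with polylogarithmic energy in near-linear time. In the other direction, every energy lower bound for polynomial-time randomized algorithms holds for unbounded time, up to polylogarithmic factors.

There are two difficulties. The first is to skip idle rounds. Asking all nodes for their next wake-up time after every simulated round would keep them all awake. It is natural to recurse on the half of the nodes that wake up first. However, those nodes choose new wake-up times as they go, so a node can be drawn into many recursive calls and be overtaken in each. We give each node a weight that grows whenever it joins a call, and we split by weight. This keeps overworked nodes out of the deep calls.

The second difficulty is that a round number may have polynomially many bits, so it cannot be sent. Two nodes can compare their round numbers interactively, but both must be awake. Hence a recursive call cannot tell when it has passed the wake-up time of a node that was left out. We let the call run speculatively and erase its invalid work afterwards. Waste compounds over the levels of the recursion, so each level must limit it to an $O(1/\log n)$ fraction.

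| Setting | Energy | Rounds | Reference |
|---|---|---|---|
| Any problem with energy $E$, randomized | $\tilde O(E)$ | $\tilde O(nE)$ | Theorem 5 |
| Exact minimum cut, randomized | $\mathrm{polylog}\,n$ | $\tilde O(n)$ | Corollary 7 |
| A problem solvable with energy $O(E)$ | unrestricted | $\Omega(nE)$ | Proposition 8 |
| Equality, deterministic | $2$ | $2^n+1$ | Proposition 9 |
| Equality, deterministic | $\Omega(n/\log n)$ | $\mathrm{poly}(n)$ | Proposition 9 |

**Table 1.** Summary of results. Input lengths, edge weights and $E$ are polynomially bounded.

## 2 Preliminaries

### 2.1 Distributed Computing Model

The network is a connected graph $G$ with node set $V$, where $|V|=n$. Nodes have distinct $O(\log n)$-bit identifiers and know a bound $N$ with $n\le N\le n^{O(1)}$. Each node has an input and a private random tape. In each synchronous round it may send an $O(\log n)$-bit message over each incident edge. Local computation is unrestricted. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$.

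### 2.2 Sleeping Model

All nodes are awake in round 1. An awake node sends its messages and receives those of its awake neighbors. It then either halts with an output or chooses a later round in which to wake up. We call that round its *alarm*. A halted node has alarm $\infty$.

**Energy Complexity.** Let $A_v$ be the number of rounds in which $v$ is awake. The *worst-case energy* is $\max_v A_v$, the *total energy* is $M=\sum_v A_v$, and the *node-averaged energy* is $M/n$.

Until Section 3.3, $\mathcal A$ is an algorithm that always has worst-case energy at most $E$ and always stops within $T$ rounds. The nodes know $E$ and $T$. Put
$$\lambda=4+\left\lceil\log_2\big(NE\log_2(T+2)\big)\right\rceil .$$
Thus $\lambda=O(\log n)$ whenever $E\le\mathrm{poly}(n)$ and $T\le 2^{\mathrm{poly}(n)}$.

With the tapes fixed, $\mathcal A$ maps local histories to actions. We will apply it to histories that may not occur in a real execution. On these, a node halts if its action is undefined, if it has been awake $E$ times, or if it asks for a round beyond $T$.

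### 2.3 Basic Facts from Communication Complexity

**Fact 1 (see [16]).** Two parties holding strings of length $2^{O(\lambda)}$ can compare them lexicographically using $O(\lambda)$ messages of $O(\lambda)$ bits. The error is at most $2^{-b\lambda}$, for any chosen constant $b$. They find the first difference by binary search, testing prefixes for equality with random fingerprints.

**Fact 2 (Nisan and Wigderson [19]).** In *pointer chasing*, Alice and Bob each hold a function from $[m]$ to $[m]$, where $m$ is a power of two. The functions are applied alternately, $k$ times in total, to a fixed element. The output is the parity of the bits of the result. Every public-coin protocol with error at most $1/3$ and fewer than $k$ messages communicates $\Omega(m/k^2)-O(k\log m)$ bits.

**Fact 3 (see [16]).** Deciding the equality of two $n$-bit strings deterministically requires at least $n$ bits.

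### 2.4 Additional Related Work

The closest algorithmic work is that of Ghaffari and Trygub [12], who compute undirected shortest paths with polylogarithmic energy in $\tilde O(n)$ rounds. We borrow their idea of recursing on induced subgraphs and coordinating each component through its own spanning tree. They use approximate distances to limit the number of calls in which a node takes part. An arbitrary algorithm offers no such estimates.

Speculation with rollback goes back to Jefferson's Time Warp [15], and our load balancing is an instance of multiplicative weights [2]. The tree schedules of Section 3.2 come from [3, 4]. Lemma 3 uses sampling in the style of Floyd and Rivest [11] and passes samples down a hierarchy, as in fractional cascading [7]. Bounding the number of comparisons per element is the subject of fragile complexity [1].

## 3 A Framework for Compressing Time

Section 3.1 describes the simulation as an abstract recursive procedure and bounds how often each node takes part. Section 3.2 implements it in the network. Section 3.3 removes the dependence on $T$.

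### 3.1 A Speculative Schedule

Fix the random tapes of $\mathcal A$. Each node $v$ keeps a *log* of simulated *events*. An event $(v,t)$ records that $v$ was awake in round $t$ of $\mathcal A$, together with the messages it received. The log determines the node's simulated state and its alarm $t_v$. Initially all logs are empty and all alarms are 1. Erasing the end of a log restores the earlier state and alarm.

Set
$$d=2\lambda,\qquad \sigma=12d^2,\qquad H=440\,d\sigma E .$$
Each node has an integer *weight* $w(v)$, initially $H$, and we write $w(K)=\sum_{v\in K}w(v)$. Weights never decrease, even when events are erased. The *value* of an event is the weight of its node at the moment it is logged. The *gain* of a call is the total value of the events logged, and not erased, during that call and its subcalls.

The simulation is the call $\mathrm{Advance}(V,\infty)$. In both procedures below, $G[K]$ is connected.

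> **Advance$(K,B)$.** Repeat Step$(K)$ until the gain of this call is at least $B$ or all alarms in $K$ are $\infty$.
>
> **Step$(K)$.**
> 1. Every $v\in K$ increases $w(v)$ by $\lfloor w(v)/H\rfloor$. Let $W=w(K)$.
> 2. Let the *threshold* $\theta$ be the least alarm, possibly $\infty$, with $w(\{v\in K:t_v\le\theta\})\ge W/2$.
> 3. While the gain of this Step is below $W/2$ and $S=\{v\in K:t_v<\theta\}$ is nonempty:
>    - (a) For all components $J$ of $G[S]$ in parallel, call Advance$(J,B_J)$ with budget $B_J=\frac{W}{\sigma}\cdot\frac{w(J)}{w(S)}$.
>    - (b) Erase every event logged in (a) whose round is at least $\theta$.
> 4. If the gain is still below $W/2$ and $\theta<\infty$, simulate round $\theta$ among the nodes of $K$ with alarm $\theta$.

The values $W$ and $\theta$ stay fixed during a Step. The set $S$ and the budgets are recomputed in each iteration of line 3. The subcalls are not told $\theta$.

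**Lemma 1 (Scheduling Lemma).** *Let $M$ be the total energy of the execution of $\mathcal A$. The call $\mathrm{Advance}(V,\infty)$ terminates, and the following hold.*

1. *The final logs are exactly the execution of $\mathcal A$.*
2. *Calls to Advance are nested at most $d$ deep, each Step has at most $\sigma$ iterations, and $w(V)\le 2nH$ throughout.*
3. *Each node takes part in $O(E\lambda^4)$ Steps.*
4. *The sum of $|K|$ over all calls Step$(K)$ is at most $22dM$.*

**Overview of the Proof of Lemma 1.** The full proof is in Appendix A. Nodes outside $S$ sleep until round $\theta$, so the events that survive line 3(b) are correct relative to $K$.

We charge each Step its weight $W$. Unless all its nodes halt, it gains at least $W/2$. A subcall can overshoot $\theta$ only after its own weighted median has reached $\theta$. In that case half of its weight leaves $S$ for the rest of the Step. Budgets are proportional to weights, so the erased value is $O(dW/\sigma)=O(W/d)$. Over $d$ levels this waste costs only a constant factor, and the total charge is $O(d)$ times the total gain.

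Each node has at most $E$ events and $H\gg dE$, so the total weight barely grows. An individual weight, however, grows geometrically with the number of Steps that its node joins. Hence no node can join many Steps.

### 3.2 Implementation in the Network

Call a procedure on a connected set $K$ *cheap* if it has the following properties:

- It involves only nodes of $K$, which start together and finish together.
- It takes $|K|\lambda^{O(1)}$ rounds and $\lambda^{O(1)}$ awake rounds per node.
- It fails with probability at most $2^{-b\lambda}$, for a constant $b$ of our choice.

**Waves.** Suppose that the nodes of a rooted tree know their parents, their depths, and a common bound $k$ on the depth. A *wave* has $2k$ slots of $\lambda^{O(1)}$ rounds each. In the first half, nodes send to their parents, one depth per slot, starting from the bottom. In the second half, they send to their children, starting from the top. Each node is awake in at most four slots.

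A wave can compute and broadcast a sum or a minimum. It can number any set of marked nodes in preorder, so that each subtree holds an interval of numbers. It can then deliver $O(\lambda)$-bit packets addressed by these numbers along their tree paths, provided that $\lambda^{O(1)}$ packets cross each edge.

The next lemma is a variant of the construction in [3]. We prove it because we need the time to depend on the component's size, which is not known in advance.

**Lemma 2 (Spanning Trees).** *Suppose that the nodes of a subgraph know their incident edges in it and start together. Each component $K$ can cheaply build a rooted spanning tree in which all nodes know their parents, their depths and $|K|$.*

*Proof.* Try $k=1,2,4,\dots$ in turn. Each attempt starts from singleton trees and runs $O(\lambda)$ phases. A tree with more than $k$ nodes is *frozen* and takes no part in further merges.

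In a phase, each unfrozen tree flips a coin. Neighbors exchange their root identifiers, depths, coins and frozen status. Each tails tree picks an edge to an unfrozen heads tree, if there is one, and attaches itself through that edge.

One wave on the old tails tree updates its nodes. The upward half reverses the path from the attachment point to the old root and assigns the new depths on that path. The downward half assigns the remaining depths. The merged trees have depth less than $2k$, so another wave computes their sizes.

At the end of an attempt, each tree tests whether a subgraph edge leaves it. Either one tree spans $K$, or every tree in $K$ finds such an edge. Thus all nodes of $K$ agree on whether to try again.

When $k\ge|K|$, nothing freezes. As long as there are at least two trees, each is absorbed with probability at least $1/4$ per phase. The expected number of trees in excess of one therefore falls by a factor of $3/4$ per phase. Hence this attempt succeeds with the required probability. ∎

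The main communication task is to compare many long keys with one pivot, whose holder can afford only a few comparisons.

**Lemma 3 (Splitting).** *Suppose that $K$ has a tree as in Lemma 2, each node holds at most one key, and one node holds a pivot. Suppose that the keys and the pivot have $2^{O(\lambda)}$ bits. Then all nodes can cheaply learn whether their keys are below, equal to or above the pivot.*

*Proof.* Append identifiers to the keys. Run the procedure below twice, extending the pivot once by a suffix below all identifiers and once by a suffix above them. We may thus assume that the keys and the pivot are all distinct.

*One pass.* Number the $a$ undecided keys $0,\dots,a-1$ in preorder. The *blocks* of level $i$ are the nonempty sets $[j2^i,(j+1)2^i)\cap[0,a)$. They form a hierarchy with at most $\lambda+1$ levels, from a single top block down to singletons.

Going down the hierarchy, we give each block at most one *lower guard* and at most one *upper guard*, chosen among its own keys. The pivot serves as both guards of a fictitious parent of the top block.

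Suppose that the parent of a block $I$ has lower guard $y$. Draw $p=4(\lambda+1)$ independent uniform samples from $I$. The lower guard of $I$ is the largest sampled key that is at most $y$. If there is no such key, or if the parent has no lower guard, then $I$ has none. Upper guards are chosen symmetrically.

All lower guards of blocks are below the pivot, and all upper guards are above it. A key is therefore decided when it becomes a guard of its singleton block.

*Progress.* Say that a key $x$ is *lost at* a block $I$ containing it if $x$ is at most the parent's lower guard $y$, but $I$ has no lower guard that is at least $x$. Every key below the pivot that remains undecided is lost at some block.

Fix $y$ and consider the keys of $I$ that are at most $y$. The $j$-th largest of them is lost exactly when none of the $j$ largest is sampled. So the expected number of keys lost at $I$ is at most
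$$\sum_{j=1}^{|I|}\Big(1-\frac{j}{|I|}\Big)^p\le\frac{|I|}{p+1}.$$
Summing over all blocks and both sides of the pivot, at most $2(\lambda+1)a/(p+1)\le a/2$ keys remain undecided in expectation. After $O(\lambda)$ passes, all keys are decided with the required probability.

*Communication.* All blocks of a level are processed together. The holder of $y$ draws the sample and sends the list to the sampled nodes. These nodes and the holder of $y$ compare their keys pairwise by Fact 1. The holder of $y$ collects the results and notifies the new guard.

This takes $\lambda^{O(1)}$ packets per block. Below the top level, the packets for $I$ travel between members of its parent block. A tree edge separates an interval of numbers from the rest, so it splits at most two blocks of any level. Hence only $\lambda^{O(1)}$ packets cross each edge. At the top level there is just one block, and its packets can be broadcast. Thus $\lambda^{O(1)}$ waves suffice. ∎

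**Theorem 4 (Time Compression).** *Let $\mathcal A$ always have worst-case energy at most $E$ and always stop within $T$ rounds, and let $c\ge1$ be a constant. There is a randomized algorithm $\mathcal A'$ that always has worst-case energy $E\lambda^{O(1)}$ and satisfies the following.*

*Fix any instance and any tapes for $\mathcal A$, and let $M$ be the total energy of that execution. With probability at least $1-2^{-c\lambda}$ over its additional coins, $\mathcal A'$ produces the same outputs as $\mathcal A$ and stops within $M\lambda^{O(1)}$ rounds. Its total energy is $M\lambda^{O(1)}$, both in that event and in expectation.*

*Proof.* We implement $\mathrm{Advance}(V,\infty)$, assuming at first that no cheap procedure fails.

Group the rounds into *frames* of $d$ rounds. A call at nesting depth $i$ uses only the $i$-th round of each frame. Concurrent calls at the same depth have disjoint node sets and use only edges inside those sets. So calls do not interfere with one another.

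*Operations within a call.* Each call to Advance first builds a tree by Lemma 2. For a subcall, one round tells the nodes of $S$ which of their neighbors are in $S$. By Lemma 1(2), weights and gains are $O(\lambda)$-bit integers, and finite budgets are ratios of such integers. Waves compute them and evaluate the stopping conditions.

For line 2, encode $\infty$ as $T+1$ and use randomized selection. Initially all nodes of $K$ are candidates. Pick a uniformly random candidate, split all alarms at its alarm by Lemma 3, and compute the weights below and at that alarm. Either it is $\theta$, or we discard it and all candidates on the wrong side. The expected number of candidates falls by a factor of $3/4$, so $O(\lambda)$ repetitions suffice. The selected node holds $\theta$ for the rest of the Step.

Splitting at $\theta$ identifies $S$ and the nodes with alarm $\theta$. For line 3(b), each node locates $\theta$ in its increasing list of at most $E$ event times. All nodes perform their binary searches together, using $O(\lambda)$ splits. Line 4 takes one round.

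*Waiting for subcalls.* The nodes of $K$ do not know how long line 3(a) will take. Let a wave on $K$ last $\Lambda$ frames. They start waves at frames $\tau_0,\tau_1,\dots$ after launching the subcalls, where
$$\tau_0=0,\qquad \tau_{i+1}=\lceil(1+1/d)\tau_i\rceil+\Lambda .$$
Wave $i$ tests whether all subcalls had returned by frame $\tau_i$. If the slowest subcall takes $x$ frames, the wait lasts at most $(1+1/d)x+2\Lambda+1$ frames and uses $O(d\log(x+2))$ waves.

*Rounds and energy.* A Step has at most $\sigma$ iterations. Its duration is therefore at most $|K|\lambda^{O(1)}$ frames plus $1+1/d$ times the sum of its subcalls' durations. We charge the tree of each Advance to its first Step.

The nesting depth is at most $d$, and $(1+1/d)^d<3$. By Lemma 1(4), the simulation takes $M\lambda^{O(1)}$ rounds. Since $M\le NE\le2^\lambda$, every wait uses $O(\lambda^2)$ waves. Each Step thus costs each of its nodes $\lambda^{O(1)}$ awake rounds, not counting subcalls. Lemma 1(3) and (4) give the two energy bounds, and Lemma 1(1) gives the outputs.

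*Failures.* The abstract schedule is determined by the instance and the tapes of $\mathcal A$. It needs $2^{O(\lambda)}$ tree constructions, selections and splits. For large enough $b$, a union bound gives failure probability at most $2^{-c\lambda}$.

We make each node halt if it would exceed the bound $E\lambda^{O(1)}$, so that this bound holds even after a failure. Failures then add at most $2^{-\lambda}nE\lambda^{O(1)}\le\lambda^{O(1)}$ to the expected total energy. ∎

### 3.3 Algorithms with Unbounded Round Complexity

Theorem 4 depends on $T$ only through $\log\log T$. We remove this dependence with a version of Newman's argument [18]. This step hardwires a table that depends on the algorithm and on $N$.

**Theorem 5.** *Consider a problem with inputs of $n^{O(1)}$ bits. Suppose that an algorithm solves it with error at most $\epsilon$ and worst-case energy $E\le n^{O(1)}$, with no bound on the number of rounds. Then a randomized algorithm solves it with error at most $\epsilon+1/n$ and worst-case energy $\tilde O(E)$, and stops within $\tilde O(nE)$ rounds with high probability. On every instance, the expected node-averaged energy grows by at most a polylogarithmic factor.*

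*Proof.* For a given $N$ there are $2^{N^{O(1)}}$ instances, counting identifiers and port numberings. For each possible identifier, draw a list of $q$ independent random tapes. Modify the algorithm so that each node uses a uniformly random tape from its identifier's list.

Fix an instance. Let $Z\in[0,1]$ be either the error probability of the modified algorithm or its expected total energy divided by $NE$. The mean of $Z$ over the lists is the corresponding quantity for the original algorithm. Moreover, $Z$ depends on $nq$ independent tapes, and changing one of them changes $Z$ by at most $1/q$. McDiarmid's inequality [17] gives
$$\Pr\big[\,|Z-\mathbf E Z|>\delta\,\big]\le2\exp(-2\delta^2q/n).$$
Take $\delta=1/(2NE)$ and a large enough $q=N^{O(1)}$. Some choice of lists then preserves both quantities to within $\delta$ on all instances. Fix that choice.

There are now $2^{N^{O(1)}}$ executions, each with at most $NE$ rounds in which a node is awake. Let $\mathcal T$ be the set of all these rounds. Renumber the $i$-th smallest element of $\mathcal T$ as round $i$. This preserves all executions and gives $T=|\mathcal T|\le2^{N^{O(1)}}$. Now $\lambda=O(\log n)$, and we apply Theorem 4. ∎

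## 4 Applications and Limits

We first recover the lower-bound framework of [9], up to polylogarithmic factors. Our version needs only a communication lower bound, whereas [9] uses information cost and, in the node-averaged case, a bound on the number of inputs.

An *$\ell$-separated family* [10] for a function $f$ and a predicate $P$ consists of graphs $G_{x,y}$ on a fixed node set partitioned into $V_1,\dots,V_\ell$. Edges lie within a part or between consecutive parts. The input $x$ affects only edges inside $V_1$, the input $y$ affects only edges inside $V_\ell$, and $P(G_{x,y})=f(x,y)$. For every cut between consecutive parts, let $s$ bound the number of incident nodes on each side, and let $d_{cut}$ bound their degrees across it. Let $R(f)$ be the public-coin communication complexity of $f$ with error $1/3$.

**Corollary 6.** *Suppose that such a family exists, with connected graphs and $O(\log n)$-bit edge weights. Regardless of its round complexity, every algorithm deciding $P$ with error at most $1/10$ has worst-case energy $\tilde\Omega\big(R(f)/(s\,d_{cut})\big)$ and expected node-averaged energy $\tilde\Omega\big((\ell-1)R(f)/(n\,d_{cut})\big)$.*

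*Proof.* Since $R(f)\le n^{O(1)}$, we may assume that the energy in question is polynomial. In the node-averaged case, let $\bar M$ bound the expected total energy, and halt each node after $100\bar M$ awake rounds. This adds at most $1/100$ to the error. Apply Theorem 5 and stop at its round bound. Round numbers now have $O(\log n)$ bits.

Alice and Bob simulate the two sides of a cut. Each announces the next round in which one of their cut nodes wakes up. They can compute this locally, because their side receives nothing across the cut before then. They advance to the earlier of the two rounds, exchange the cut messages, and repeat. This costs $O(d_{cut}\log n)$ bits per awake round of a cut node, which proves the worst-case bound.

For the node-averaged bound, choose one of the $\ell-1$ cuts at random. Each node is incident to at most two cuts, so the expected communication is $\tilde O(d_{cut}\bar M/(\ell-1))$. Aborting at ten times this amount keeps the error below $1/3$ for large $n$. ∎

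The authors of [9] ask about the energy complexity of minimum cut and maximum matching. For minimum cut, Lemma 2 and a known algorithm already give the answer up to polylogarithmic factors.

**Corollary 7.** *In an undirected network with polynomially bounded positive integer weights, an exact global minimum cut can be computed with high probability using polylogarithmic worst-case energy and $\tilde O(n)$ rounds.*

*Proof.* Ghaffari and Zuzic [13] solve this problem with high probability in polylogarithmically many rounds of the *Minor-Aggregation model*. In one such round, a chosen set of edges is contracted, and each resulting supernode aggregates one value per member. Each edge sees the results at its two ends and supplies a value to each. The supernodes then aggregate these values and inform their members. All values have polylogarithmic length.

First learn $n$ by Lemma 2, taking $\lambda=\Theta(\log N)$, and allot $\tilde O(n)$ rounds to each Minor-Aggregation round. Each edge is simulated by its endpoint with the smaller identifier. Lemma 2 builds a tree in every supernode, and waves perform the aggregations. ∎

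Finally, we show that neither the round bound nor the use of randomness in Theorem 5 can be substantially improved.

**Proposition 8.** *For every $10\le E\le n^{O(1)}$, there is a problem with polynomial-length inputs that is solvable with energy $O(E)$ but requires $\Omega(nE)$ rounds with error $1/3$, even with unlimited energy.*

*Proof.* Take a fixed path on $n$ nodes. Its endpoints hold the inputs to pointer chasing with $k=E$ and $m=\Theta((nE)^4)$, and they must output the answer. Passing the pointer back and forth on a fixed schedule uses energy $O(E)$.

Given an $R$-round algorithm, Alice and Bob each simulate one endpoint. Both simulate the interior nodes using public coins. Divide the rounds into blocks of length $n-1$. An endpoint's messages in one block depend on the other endpoint's messages from earlier blocks only. The players can therefore exchange these messages block by block.

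This gives a protocol with at most $2\lceil R/(n-1)\rceil+1$ messages and $O(R\log n)$ bits. For large $n$, it contradicts Fact 2 if $R\le nE/10$. ∎

**Proposition 9.** *Suppose that two adjacent nodes on a fixed $n$-node path must decide whether their $n$-bit inputs are equal. A deterministic algorithm does so with energy $2$ in $2^n+1$ rounds. Every deterministic $T$-round algorithm needs energy $\Omega(n/\log(nT))$.*

*Proof.* A node with input $x\in\{0,\dots,2^n-1\}$ wakes up in round $x+2$, sends one bit, and accepts if it receives one. For the lower bound, the two-party simulation in Corollary 6 turns energy $E$ into $O(E\log(nT))$ bits of deterministic communication. Apply Fact 3. ∎

## 5 Conclusion

For randomized algorithms with polynomially bounded inputs and energy, time beyond $\tilde O(nE)$ rounds saves at most a polylogarithmic factor in energy. One may therefore design such algorithms without regard to time, and prove lower bounds assuming polynomial time.

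We have not optimized the polylogarithmic overhead. Our results say nothing about finer distinctions, such as that between $O(\log\log n)$ and $O(\log n)$ energy. They also do not settle the energy complexity of exact maximum matching.

## References

1. P. Afshani, R. Fagerberg, D. Hammer, R. Jacob, I. Kostitsyna, U. Meyer, M. Penschuck, N. Sitchinava. Fragile complexity of comparison-based algorithms. ESA 2019.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
3. J. Augustine, W. K. Moses Jr., G. Pandurangan. Awake complexity of distributed minimum spanning tree. SIROCCO 2024.
4. L. Barenboim, T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. DISC 2021.
5. Y.-J. Chang, V. Dani, T. P. Hayes, S. Pettie. The energy complexity of BFS in radio networks. PODC 2020.
6. S. Chatterjee, R. Gmyr, G. Pandurangan. Sleeping is efficient: MIS in O(1)-rounds node-averaged awake complexity. PODC 2020.
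7. B. Chazelle, L. J. Guibas. Fractional cascading I: a data structuring technique. *Algorithmica*, 1986.
8. V. Dani, T. P. Hayes. How to wake up your neighbors: safe and nearly optimal generic energy conservation in radio networks. DISC 2022.
9. F. Dufoulon, G. Pandurangan, P. Robinson. Tight energy lower bounds for distributed graph algorithms. DISC 2026. arXiv:2608.18992.
10. F. Dufoulon, S. Pai, G. Pandurangan, S. V. Pemmaraju, P. Robinson. The message complexity of distributed graph optimization. ITCS 2024.
11. R. W. Floyd, R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 1975.
12. M. Ghaffari, A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. PODC 2024. arXiv:2409.15470.
13. M. Ghaffari, G. Zuzic. Universally-optimal distributed exact min-cut. PODC 2022.
14. R. Impagliazzo, R. Williams. Communication complexity with synchronized clocks. CCC 2010.
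15. D. R. Jefferson. Virtual time. *ACM TOPLAS*, 1985.
16. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
17. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
18. I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.
19. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
20. G. Pandurangan, D. Peleg, M. Scquizzato. Message lower bounds via efficient network synchronization. *Theoretical Computer Science*, 2020.
21. P. Robinson. Being fast means being chatty: the local information cost of graph spanners. SODA 2021.

## Appendix A: Proof of Lemma 1 (Scheduling Lemma)

### A.1 Correctness of the Logs

Let $L$ be a configuration of logs and let $K\subseteq V$. The *isolated execution* $X(K,L)$ is the set of new events obtained as follows. Starting from $L$, for $t=1,\dots,T$, the nodes of $K$ with alarm $t$ exchange messages among themselves and extend their logs.

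A set $P\subseteq X(K,L)$ is a *prefix* if, together with any event $(v,t)$, it contains every event $(u,t')\in X(K,L)$ for which $t'\le t$ and $u$ is equal or adjacent to $v$. Write $L+P$ for the configuration obtained by appending $P$.

**Lemma 10.**

- *(a) If $P$ is a prefix of $X(K,L)$, then $X(K,L+P)=X(K,L)\setminus P$. If also $Q$ is a prefix of $X(K,L+P)$, then $P\cup Q$ is a prefix of $X(K,L)$.*
- *(b) Let $S=\{v\in K:t_v<\theta\}$, and let $P_J$ be a prefix of $X(J,L)$ for each component $J$ of $G[S]$. The events of $\bigcup_J P_J$ before round $\theta$ form a prefix of $X(K,L)$.*

*Proof.* For (a), write $X=X(K,L)$. Assume inductively that $X(K,L+P)$ and $X\setminus P$ agree before round $t$. The events of a node $v$ in $P$ form an initial segment of its events in $X$. So $v$ wakes up in round $t$ of $X(K,L+P)$ exactly when $(v,t)\in X\setminus P$, and it then has the same state as in $X$.

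In that case no neighbor $u$ has $(u,t)\in P$, since $P$ is a prefix. Hence $v$ receives the same messages as in $X$. This proves the first assertion. The second follows from the first and the definition of a prefix.

For (b), only nodes of $S$ are awake before round $\theta$ in $X(K,L)$, and different components of $G[S]$ exchange no messages. So $X(K,L)$ and $\bigcup_J X(J,L)$ agree before round $\theta$. The prefix property is inherited from the sets $P_J$. ∎

Line 4 is executed only when no alarm in $K$ is below $\theta$, so it appends a prefix. By induction and Lemma 10, every terminating call on $K$ appends a prefix of the isolated execution of $K$ from its starting configuration.

When $\mathrm{Advance}(V,\infty)$ returns, all alarms are $\infty$. By Lemma 10(a), it has then logged the entire execution of $\mathcal A$. This proves part 1, subject to termination.

### A.2 Cost of a Call

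Call a Step *short* if its gain is less than $W/2$. A Step with finite threshold is never short. Indeed, if it executes line 4, then every node whose initial alarm was at most $\theta$ has kept a new event, and these events have total value at least $W/2$. A short Step therefore has $\theta=\infty$, erases nothing in its own line 3(b), and ends with all alarms equal to $\infty$.

The *cost* of a call is the sum of $W$ over all Steps within it, at any depth. Weights change only in line 1, so the weight added during a call is at most its cost divided by $H$.

The *level* of a call Advance$(K,B)$ with initial weight $W_0=w(K)$ is the least integer $j$ such that $W_0<H(3/2)^j$. All levels are at least 1, and the initial call has level at most $d$. Every call to Advance starts with all its alarms finite. Define
$$\eta=\frac1{10\sigma},\qquad \gamma_0=0,\qquad \gamma_j=4+\Big(1+\frac1d\Big)\gamma_{j-1}.$$
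For $j\le d$ we have $\gamma_j\le4ej\le11d$, and hence $\gamma_jE/H\le\eta/4$.

**Lemma 11.** *Every call Advance$(K,B)$ of level $j\le d$ terminates and satisfies the following.*

- *(a) Its cost is at most $\gamma_j$ times its gain.*
- *(b) Throughout the call, $w(K)\le(1+\eta)W_0$.*
- *(c) Each of its own Steps has at most $\sigma$ iterations, has gain at most $2W$, and makes only subcalls of level less than $j$.*

*Proof.* We use induction on $j$. We first analyze one Step of the call under the assumption
$$W\le(1+\eta)W_0, \tag{1}$$
which we justify at the end.

**Levels of subcalls.** Let $S_i$ be the set $S$ in iteration $i$, and let $W_i$ be its weight at the start of that iteration. The sets $S_i$ are nested, and $W_1<W/2$.

We claim that for $i\le\sigma$,
$$(1+\eta)W_i\le(1+\eta)^i\,W/2\le0.56\,W. \tag{2}$$
If (2) holds for $i$, then (1) gives $W_i<\frac23W_0$. So the subcalls of iteration $i$ have level less than $j$, and the induction hypothesis applies to them. In particular $W_{i+1}\le(1+\eta)W_i$, which carries (2) to the next iteration. When $j=1$, the same inequality shows that there are no subcalls.

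Below, $w(J)$ denotes the weight of a component at the start of its subcall. By (b) and (c) for that subcall,
$$\text{its gain is less than } B_J+2(1+\eta)\,w(J). \tag{3}$$

**Draining components.** Call a component $J$ *draining* if its subcall gains less than $B_J$, or if line 3(b) erases one of its events. We prove two properties of such a component.

*(D1) After the iteration, the nodes of $J$ with alarm below $\theta$ have weight at most $(\frac12+\eta)\,w(J)$.*

A node whose alarm is at least $\theta$ before line 3(b) still has alarm at least $\theta$ afterwards. If the subcall gains less than $B_J$, it ends with all alarms $\infty$, and (D1) follows.

Otherwise, one of the subcall's own Steps kept an event in a round that is at least $\theta$. A Step keeps no new event later than its threshold, so that Step's threshold is at least $\theta$. By the definition of the threshold, nodes of total weight at least $w(J)/2$ had alarms at least $\theta$ in its line 2. Their logs at the end of the subcall extend their logs at that moment, so their alarms are still at least $\theta$. The final weight of $J$ is at most $(1+\eta)w(J)$. This gives (D1).

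*(D2) The value erased from $J$ in line 3(b) is at most $6B_J$.*

The first Step of the subcall has threshold below $\theta$, because all initial alarms in $J$ are below $\theta$. So none of its events is erased, and its gain is at least $w(J)/2$. If anything is erased, there must have been a second Step. Then $B_J>w(J)/2$, and (3) gives (D2).

**Number of iterations.** Let $\varphi_i$ be the fraction of $W_i$ that lies in draining components. By (D1), and by (b) for the other components,
$$W_{i+1}\le(1+\eta-\varphi_i/2)\,W_i\le e^{\eta-\varphi_i/2}\,W_i .$$
If iteration $r\le\sigma$ takes place, then $W_r\ge H$, while $W_1\le H(3/2)^d$. Using $\varphi_r\le1$ and $d\ge8$, we obtain
$$\sum_{i\le r}\varphi_i\le1+2\big(\sigma\eta+d\ln\tfrac32\big)\le d. \tag{4}$$
The components that are not draining contribute at least $(1-\varphi_i)W/\sigma$ to the gain in iteration $i$. After $\sigma$ iterations, the gain would be at least $(\sigma-d)W/\sigma\ge W/2$. Hence there are at most $\sigma$ iterations.

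**Gain and cost of the Step.** If line 4 is executed, the gain is at most $W/2+w(K)$, where $w(K)\le W+\eta\sum_iW_i\le1.1\,W$. Otherwise, the gain before the last iteration is below $W/2$. By (2) and (3), that iteration adds at most $W/\sigma+1.12\,W$. In both cases the gain is at most $2W$. This proves (c) for the Step.

Let $g$ be its gain. By (D2) and (4), the total value erased in line 3(b) is at most $6dW/\sigma=W/(2d)$. A Step that erases anything is not short, so this value is at most $g/d$. The gains of its subcalls therefore sum to at most $(1+1/d)g$. By the induction hypothesis,
$$\text{cost of the Step}\le W+(1+1/d)\,\gamma_{j-1}\,g. \tag{5}$$

**The whole call.** Suppose that (1) has held for all of the call's own Steps completed so far. Let $g^*$ be their total gain and $\kappa$ their total cost.

The values $W$ of those Steps that are not short sum to at most $2g^*$. A short Step is the last one in the call. If there is one, every node of $K$ has gone from a finite alarm to $\infty$, so $g^*\ge W_0$. By (1), that Step has $W\le2g^*$. Summing (5) gives $\kappa\le\gamma_jg^*$.

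Each log holds at most $E$ events, so $g^*\le E\,w(K)$ for the current weights. Consequently
$$w(K)-W_0\le\frac{\kappa}{H}\le\frac{\gamma_jE}{H}\,w(K)\le\frac\eta4\,w(K).$$
Line 1 of the next Step multiplies $w(K)$ by at most $1+1/H\le1+\eta/4$. Since $(1+\eta/4)/(1-\eta/4)\le1+\eta$, that Step satisfies (1). The first Step satisfies (1) for the same reason.

Thus (1) holds for every Step, which proves (a), (b) and (c). Every Step that is not short keeps at least one event, and there are at most $E|K|$ events to keep. So the call terminates. ∎

### A.3 Completing the Proof

Apply Lemma 11 to the initial call, for which $W_0=nH$. This gives termination and part 2.

For part 3, $w(v)\ge H$ implies $\lfloor w(v)/H\rfloor\ge w(v)/(2H)$. Each Step containing $v$ therefore multiplies its weight by at least $1+1/(2H)$. The weight starts at $H$ and never exceeds $2nH$. So $v$ takes part in at most $4H\ln(2n)=O(E\lambda^4)$ Steps.

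For part 4, let $g$ and $\kappa$ be the gain and cost of the initial call, so that $\kappa\le11dg$. By part 1, node $v$ ends with exactly $A_v$ events. With $w$ denoting the final weights,
$$g\le\sum_vA_v\,w(v)\le HM+E\sum_v\big(w(v)-H\big)\le HM+\frac{E\kappa}{H}\le HM+\frac g2 .$$
Hence $g\le2HM$. Every Step has $W\ge H|K|$, so the sum of $|K|$ over all Steps is at most $\kappa/H\le22dM$. This completes the proof of Lemma 1. ∎
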